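# A short proof of the risk bound for adaptive hazard estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short and self-contained proof of the risk bound of Döhler and Rüschendorf for penalized maximum-likelihood estimators of a conditional log-hazard function under right censoring. The stochastic error is controlled by one exchange of observations between two samples. The variance condition needed for this step follows from the fact that a likelihood ratio has mean one. The hypotheses and the $L^1$-covering numbers are those of the original theorem, and the constants are smaller. The maximal inequality for the log-likelihood and the adaptive rate of spline estimators are obtained as well.

**Keywords:** hazard regression, right censoring, complexity regularization, oracle inequality, symmetrization

## 1 Introduction

In this paper we reprove the main result of Döhler and Rüschendorf (2002), cited below as DR. This is their Theorem 4.1, which bounds the risk of a complexity regularized estimator of the log-hazard function by the best sum of approximation error and penalty over a list of models. The same argument gives their maximal inequality (Theorem 2.2), their bound for a single model (Theorem 3.1) and their adaptation result for splines (Theorem 5.3).

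The proof in DR imports two results. One is a second moment estimate for the log-likelihood from Döhler (2000). The other, which carries most of the difficulty, is the ratio inequality of Lee, Bartlett, and Williamson (1996). Its proof needs a symmetrization of probabilities and a second uniform deviation bound for the squared functions; see also Györfi, Kohler, Krzyżak, and Walk (2002, Chapter 11). The resulting tail estimate holds above a threshold and is then integrated.

Other routes to bounds of this type have been found since. Local Rademacher complexities (Bartlett, Bousquet, and Mendelson (2005)) rest on Talagrand's inequality and peeling. More elementary are the shifted processes of Wegkamp (2003) and Zhivotovskiy and Hanneke (2016), and the offset complexities of Liang, Rakhlin, and Sridharan (2015); see also Duan, Jiao, Kang, Lu, and Yang (2023) and Kanade, Rebeschini, and Vaškevičius (2024). For excess losses of both signs the offset method passes through symmetrization, a contraction inequality and a maximal inequality for the offset process.

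Our proof needs no concentration or contraction theorem, no uniform bound for squares and no integration of tails. We bound one exponential moment, and we charge the whole variance correction to an independent second sample, where only its expectation matters. What remains is an inequality for two real numbers.

That inequality, (2.2) below, is up to scaling and constants Lemma 1 of Grünwald, Steinke, and Zakynthinou (2021), and their paper is the closest to ours. The idea of keeping only the square from the second sample is theirs. They use it for PAC-Bayesian bounds with priors depending on a double sample, in the tradition of Audibert (2004) and Catoni (2007). We prove it in three lines and apply it directly to a cover, so that no prior and no change of measure appear. Exchanging pairs and covering the pooled sample goes back to Vapnik and Chervonenkis. Closely related uses of this device are in Portier (2026) and in Li, Han, and Jun (2026, Lemma 21), who derive a uniform Bernstein inequality by optimizing a parameter over a grid; here one value of the parameter suffices. That an exponential moment condition gives a variance bound for bounded losses is also known; see van Erven, Grünwald, Mehta, Reid, and Williamson (2015). Our contribution is to reduce the theorem of DR to these elementary facts, all of which are proved below.

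Section 2 contains the exponential moment bound. Sections 3 and 4 deduce the error bounds for one model and for a list of models, and section 5 treats splines. The complete proof of the main result consists of Theorem 2.1, Lemma 2.2, Theorem 2.3 and Theorem 4.1.

We use the framework of DR. A survival time $T\ge 0$ and a censoring time $C\in[0,1]$ are conditionally independent given a covariate $X\in\mathcal X=[0,1]^k$. We observe iid copies $Z_1,\dots,Z_n$ of $Z=(X,Y,\delta)\in\mathcal Z=\mathcal X\times[0,1]\times\{0,1\}$, where $Y=T\wedge C$ and $\delta=1_{(T\le C)}$. Given $X$, the time $T$ has a density, and its log-hazard function $\alpha_0$ satisfies $|\alpha_0|\le M$ on $[0,1]\times\mathcal X$. For bounded measurable $\alpha$ put

$$A_\alpha(y,x)=\int_0^y e^{\alpha(t,x)}dt,\qquad \ell(z,\alpha)=\delta\alpha(y,x)-A_\alpha(y,x),\tag{1.1}$$

and let $L_n(\alpha)=\sum_{i=1}^n\ell(Z_i,\alpha)$ and $\Lambda(\alpha)=E\ell(Z,\alpha)$. We abbreviate $Ef(Z)$ to $Ef$ and write

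$$f_\alpha=\ell(\cdot,\alpha_0)-\ell(\cdot,\alpha),\qquad D(\alpha)=Ef_\alpha,\qquad D_n(\alpha)=\frac1n\sum_{i=1}^nf_\alpha(Z_i).\tag{1.2}$$

Lemma 2.2 shows that $D\ge0$, so that $D(\alpha)=|\Lambda(\alpha)-\Lambda(\alpha_0)|$. The second measure of error is

$$\|h\|_2^2=E\left[\delta\,h(Y,X)^2\right]=\int\overline F_{C|X}\,h^2\,dP^{(T,X)},\tag{1.3}$$

where $\overline F_{C|X}$ is the conditional survival function of $C$.

A *model* is a nonempty class $\mathcal F$ of functions $\alpha:[0,1]\times\mathcal X\to[-M,M]$. For $\overline z\in\mathcal Z^{2n}$ let $\nu_{\overline z}$ be the empirical measure of its $2n$ points and $\widetilde\nu_{\overline z}$ that of their covariates. With $N$ denoting covering numbers and $U[0,1]$ the uniform distribution, set

$$\mathcal N_n(\mathcal F;\varepsilon_1,\varepsilon_2)=\sup_{\overline z\in\mathcal Z^{2n}}N\left(\varepsilon_1,\mathcal F,d_{L^1(\nu_{\overline z})}\right)N\left(\varepsilon_2,\mathcal F,d_{L^1(\widetilde\nu_{\overline z}\otimes U[0,1])}\right).\tag{1.4}$$

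The complexity used in DR is $\mathcal C_n(\mathcal F)=6\,\mathcal N_n(\mathcal F;\frac1n,\frac1n)$. As there, all classes are permissible in the sense of Pollard (1984), which makes the suprema below measurable, and the estimators are assumed to exist and to be measurable.

## 2 An exponential moment bound for the log-likelihood

We begin with a bound for general function classes. It takes the place of the inequality of Lee, Bartlett, and Williamson.

**Theorem 2.1 (exponential moment bound)** *Let $F$ be a class of functions on $\mathcal Z$ with $|f|\le K$ and $Ef^2\le K\,Ef$ for all $f\in F$. Suppose that for every $\overline z\in\mathcal Z^{2n}$ some subset $F_{\overline z}\subset F$ with at most $N$ elements approximates each $f\in F$ within $\varepsilon$ in $L^1(\nu_{\overline z})$. Let $0<\gamma\le\frac12$, $\lambda=\frac{\gamma}{5K}$ and*

$$S=\sup_{f\in F}\Big((1-\gamma)Ef-\frac1n\sum_{i=1}^nf(Z_i)\Big).$$

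*Then*

$$Ee^{\lambda nS}\le Ne^{4\lambda n\varepsilon}.\tag{2.1}$$

**Proof:** For $a,b\in[-K,K]$ let $\psi(a,b)=b-a-\gamma b^2/K$. Then $\psi(a,b)=t-s$ and $\psi(b,a)=-t-s$, where

$$s=\frac{\gamma(a^2+b^2)}{2K},\qquad t=(b-a)\Big(1-\frac{\gamma(a+b)}{2K}\Big).$$

From $t^2\le\frac94(b-a)^2\le\frac92(a^2+b^2)$ we get $\lambda t^2/2\le s$, and so

$$\tfrac12\left(e^{\lambda\psi(a,b)}+e^{\lambda\psi(b,a)}\right)=e^{-\lambda s}\cosh(\lambda t)\le e^{-\lambda s+\lambda^2t^2/2}\le1.\tag{2.2}$$

For $\overline z=(z_1,\dots,z_n,z_1',\dots,z_n')$ put $W_f(\overline z)=\sum_{i=1}^n\psi(f(z_i),f(z_i'))$. Let $\overline Z$ consist of the sample followed by an independent copy of it. Since $Ef^2\le K\,Ef$,

$$n(1-\gamma)Ef-\sum_{i=1}^nf(Z_i)\le E\left[W_f(\overline Z)\mid Z_1,\dots,Z_n\right].$$

Taking the supremum over $f$ and applying Jensen's inequality gives

$$Ee^{\lambda nS}\le E\sup_{f\in F}e^{\lambda W_f(\overline Z)}.\tag{2.3}$$

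Now fix $\overline z$. For $I\subset\{1,\dots,n\}$ let $\overline z^I$ arise from $\overline z$ by exchanging $z_i$ and $z_i'$ for all $i\in I$. Both partial derivatives of $\psi$ are at most 2 in absolute value, so $|W_f(\overline z^I)-W_g(\overline z^I)|\le4n\,d_{L^1(\nu_{\overline z})}(f,g)$ for every $I$. Hence

$$2^{-n}\sum_I\sup_{f\in F}e^{\lambda W_f(\overline z^I)}\le e^{4\lambda n\varepsilon}\sum_{g\in F_{\overline z}}2^{-n}\sum_Ie^{\lambda W_g(\overline z^I)}\le Ne^{4\lambda n\varepsilon},\tag{2.4}$$

because for fixed $g$ the average over $I$ is a product of $n$ factors of the form (2.2). Each $\overline Z^I$ has the law of $\overline Z$. The left side of (2.4), evaluated at $\overline Z$, therefore has the right side of (2.3) as its expectation. □

The next lemma contains all that we need to know about the distribution of the censored data.

**Lemma 2.2** *If $|\alpha|\le M$, then*

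$$|f_\alpha|\le3e^M,\qquad Ef_\alpha^2\le3e^M\,Ef_\alpha,\tag{2.5}$$

*and*

$$\|\alpha-\alpha_0\|_2^2\le(2+2M)\,D(\alpha)\le e^{2M}\|\alpha-\alpha_0\|_2^2.\tag{2.6}$$

**Proof:** Let $G(y)=e^y-1-y=y^2\int_0^1ue^{(1-u)y}du$. For $|y|\le b$ and $0<u\le1$ we have $u^b\le e^{(1-u)y}\le e^b/(1+ub)$. Multiply by $u$ and integrate, using on the right the concavity of $u/(1+ub)$. This gives

$$y^2\le(2+b)\,G(y)\le e^by^2\qquad\text{for }|y|\le b.\tag{2.7}$$

Condition on $X=x$ and $C=c$, and suppress $x$. A failure is observed at $t\le c$ with density $e^{\alpha_0(t)-A_{\alpha_0}(t)}$, and censoring occurs with probability $e^{-A_{\alpha_0}(c)}$. The conditional mean of $e^{-f_\alpha}$ is thus

$$\int_0^ce^{\alpha(t)-A_\alpha(t)}dt+e^{-A_\alpha(c)}=1.$$

Consequently $EG(-f_\alpha)=Ef_\alpha$. Since $A_\alpha$ and $A_{\alpha_0}$ lie in $[0,e^M]$, we have $|f_\alpha|\le b:=2M+e^M$, and $2+b\le3e^M$. Now (2.5) follows from (2.7).

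For bounded $g$, the variables $\delta g(Y,X)$ and $\int_0^Yg(t,X)e^{\alpha_0(t,X)}dt$ have the same conditional mean $\int_0^cg\,e^{\alpha_0-A_{\alpha_0}}dt$. With $h=\alpha-\alpha_0$ and $g=e^h-1$ we obtain

$$D(\alpha)=E\Big[-\delta h(Y,X)+\int_0^Yg(t,X)e^{\alpha_0(t,X)}dt\Big]=E\left[\delta\,G(h(Y,X))\right],$$

which is the representation (1.4) of DR. So (2.6) follows from (2.7) with $b=2M$. □

For $0<\gamma\le\frac12$ and a model $\mathcal F$ we write from now on

$$\tau=\frac{15e^M}{\gamma n},\qquad S(\mathcal F)=\sup_{\alpha\in\mathcal F}\big((1-\gamma)D(\alpha)-D_n(\alpha)\big).\tag{2.8}$$

**Theorem 2.3 (moment bound for the log-likelihood)** *For every model $\mathcal F$, all $n\ge1$ and all $\varepsilon_1,\varepsilon_2>0$,*

$$Ee^{S(\mathcal F)/\tau}\le\mathcal N_n(\mathcal F;\varepsilon_1,\varepsilon_2)\,e^{8(\varepsilon_1+e^M\varepsilon_2)/\tau}.\tag{2.9}$$

*In particular,*

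$$Ee^{S(\mathcal F)/\tau}\le\mathcal C_n(\mathcal F).\tag{2.10}$$

**Proof:** For $\alpha,\beta\in\mathcal F$,

$$|f_\alpha-f_\beta|(z)\le|\alpha-\beta|(y,x)+e^M\int_0^1|\alpha-\beta|(t,x)\,dt.$$

Given $\overline z$, take minimal covers for the two metrics in (1.4). Whenever a ball of the first cover and a ball of the second have a common element in $\mathcal F$, choose one. The corresponding functions $f_\beta$ approximate every $f_\alpha$ within $\varepsilon=2(\varepsilon_1+e^M\varepsilon_2)$ in $L^1(\nu_{\overline z})$. By (2.5), Theorem 2.1 applies with $K=3e^M$ and yields (2.9). For $\varepsilon_1=\varepsilon_2=\frac1n$ the exponent on the right is at most $\frac8{15}<\log6$. □

The ratio form of the maximal inequality is not used below, but it follows at once.

**Corollary 2.4** *For every model $\mathcal F$, all $n\ge1$ and all $u,v>0$,*

$$P\Big(\sup_{\alpha\in\mathcal F}\frac{D(\alpha)-D_n(\alpha)}{u+v+D(\alpha)}\ge\gamma\Big)\le\mathcal N_n\Big(\mathcal F;\frac{\gamma v}{16},\frac{\gamma v}{16e^M}\Big)\exp\Big(-\frac{\gamma^2un}{15e^M}\Big).\tag{2.11}$$

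**Proof:** The denominators are positive and bounded, so the event implies $S(\mathcal F)\ge\gamma(u+v)$. Apply Markov's inequality to (2.9), where now $8(\varepsilon_1+e^M\varepsilon_2)=\gamma v$. □

This contains Theorem 2.2 of DR, which has smaller covering radii, a larger constant in place of $15e^M$ and a lower bound on $n$.

## 3 Error bounds for maximum-likelihood estimators on a single model

Error bounds in expectation follow from (2.10) by Jensen's inequality.

**Theorem 3.1** *Let $\widehat\alpha_n$ maximize $L_n$ over a model $\mathcal F$ with $\mathcal C_n(\mathcal F)<\infty$. Then*

$$ED(\widehat\alpha_n)\le2\inf_{\alpha\in\mathcal F}D(\alpha)+60e^M\,\frac{\log\mathcal C_n(\mathcal F)}n\tag{3.1}$$

*and*

$$E\|\widehat\alpha_n-\alpha_0\|_2^2\le2e^{2M}\inf_{\alpha\in\mathcal F}\|\alpha-\alpha_0\|_2^2+120(1+M)e^M\,\frac{\log\mathcal C_n(\mathcal F)}n.\tag{3.2}$$

**Proof:** Take $\gamma=\frac12$. Since $\widehat\alpha_n$ minimizes $D_n$, we have $\frac12D(\widehat\alpha_n)\le S(\mathcal F)+D_n(\alpha)$ for each $\alpha\in\mathcal F$. By (2.10), $ES(\mathcal F)\le\tau\log\mathcal C_n(\mathcal F)$. This proves (3.1), and (2.6) turns it into (3.2). □

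**Remark 3.2 (the constants)** *The bounds of DR are expressed through*

$$c_0=\kappa_0B_0^2Me^{2M},\qquad\kappa_0=\tfrac{2608}3,\tag{3.3}$$

*where $B_0$ depends on $\|\alpha_0\|_\infty$. They work under the normalization $M,B_0\ge1$, made in the proofs of their (1.8) and Theorem 2.2. Then $15e^M\le c_0$ and $2+2M\le4M$. So Theorem 3.1 contains their Theorem 3.1, whose stochastic terms have the constants $8c_0$ and $32Mc_0$.*

*The order $e^M$ in (3.1) cannot be lowered. Let $\alpha_0=0$, $C=1$ and $\mathcal F=\{0,M1_B(x)\}$ with $P(X\in B)=\frac1{2n}$, so that $\mathcal C_n(\mathcal F)\le24$. With probability at least $\frac12$ no covariate falls into $B$, and then both functions maximize $L_n$. If ties are resolved in favour of the second, then $ED(\widehat\alpha_n)\ge(1-e^{-1})(e^M-1-M)/(4n)$.*

## 4 Complexity regularization

Let $\mathcal F_{n,m}$, $m\in\mathcal P_n$, be finitely many models of finite complexity, with deterministic penalties $\mathrm{pen}_n(m)$. The complexity regularized estimator $\alpha_n^*$ and the selected index $m_n^*$ minimize

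$$-\tfrac1nL_n(\alpha)+\mathrm{pen}_n(m)\qquad\text{over }m\in\mathcal P_n,\ \alpha\in\mathcal F_{n,m}.\tag{4.1}$$

Equivalently, they minimize $D_n(\alpha)+\mathrm{pen}_n(m)$.

**Theorem 4.1 (oracle inequality)** *Let $0<\gamma\le\frac12$ and $\tau=15e^M/(\gamma n)$. Suppose that $\mathrm{pen}_n(m)\ge\tau\log\mathcal C_n(\mathcal F_{n,m})$ for all $m\in\mathcal P_n$. Then*

$$(1-\gamma)\,ED(\alpha_n^*)\le\min_{m\in\mathcal P_n}\Big(\mathrm{pen}_n(m)+\inf_{\alpha\in\mathcal F_{n,m}}D(\alpha)\Big)+\tau\log|\mathcal P_n|\tag{4.2}$$

*and*

$$\begin{aligned}(1-\gamma)\,E\|\alpha_n^*-\alpha_0\|_2^2\le{}&\min_{m\in\mathcal P_n}\Big((2+2M)\,\mathrm{pen}_n(m)+e^{2M}\inf_{\alpha\in\mathcal F_{n,m}}\|\alpha-\alpha_0\|_2^2\Big)\\&+(2+2M)\,\tau\log|\mathcal P_n|.\end{aligned}\tag{4.3}$$

**Proof:** Let $R=\max_m\big(S(\mathcal F_{n,m})-\mathrm{pen}_n(m)\big)$. By Jensen's inequality and (2.10),

$$e^{ER/\tau}\le Ee^{R/\tau}\le\sum_{m\in\mathcal P_n}\mathcal C_n(\mathcal F_{n,m})\,e^{-\mathrm{pen}_n(m)/\tau}\le|\mathcal P_n|.$$

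For every $m$ and every $\alpha\in\mathcal F_{n,m}$, the definitions of $R$ and $\alpha_n^*$ give

$$(1-\gamma)D(\alpha_n^*)\le R+D_n(\alpha_n^*)+\mathrm{pen}_n(m_n^*)\le R+D_n(\alpha)+\mathrm{pen}_n(m).$$

Taking expectations proves (4.2). For (4.3), multiply (4.2) by $2+2M$ and use (2.6) on both sides. □

With $\gamma=\frac12$, the inequalities $15e^M\le c_0$ and $2+2M\le4M$ give the result in its original form.

**Corollary 4.2 (Döhler and Rüschendorf (2002, Theorem 4.1))** *Let $M,B_0\ge1$, let $c_0$ be as in (3.3), and suppose that $\mathrm{pen}_n(m)\ge\frac{4c_0}n\log\mathcal C_n(\mathcal F_{n,m})$ for all $m$. Then*

$$E|\Lambda(\alpha_n^*)-\Lambda(\alpha_0)|\le2\min_m\Big(\mathrm{pen}_n(m)+\inf_{\alpha\in\mathcal F_{n,m}}|\Lambda(\alpha)-\Lambda(\alpha_0)|\Big)+\frac{4c_0}n(1+\log|\mathcal P_n|)\tag{4.4}$$

*and*

$$E\|\alpha_n^*-\alpha_0\|_2^2\le2\min_m\Big(4M\,\mathrm{pen}_n(m)+e^{2M}\inf_{\alpha\in\mathcal F_{n,m}}\|\alpha-\alpha_0\|_2^2\Big)+\frac{16Mc_0}n(1+\log|\mathcal P_n|).\tag{4.5}$$

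**Remark 4.3 (small values of $M$)** *Theorem 4.1 holds for all $M>0$, whereas the factor $4M$ in (4.5) needs a normalization such as $M\ge1$. To see this, let $\alpha_0=M=\frac1{10}$ and $C=1$, and give the models $\{\alpha_0\}$ and $\{0\}$ the penalties $2D(0)$ and $n^{-1/2}$. By the law of large numbers $P(\alpha_n^*=0)\to1$, so the left side of (4.5) tends to $\|\alpha_0\|_2^2$. The right side is at most $16M\,D(0)+o(1)$, and $16M\,D(0)\le8Me^{2M}\|\alpha_0\|_2^2<\|\alpha_0\|_2^2$ by (2.6).*

**Remark 4.4 (other contrasts)** *Theorem 2.1 does not refer to the censoring model. The proof of (4.2) therefore applies to every minimum contrast problem whose excess losses satisfy $|f|\le K$ and $Ef^2\le K\,Ef$, with $\tau=5K/(\gamma n)$ and the covering numbers of the loss class. This is the setting of Remark 2.3 in DR.*

## 5 Adaptive estimation by tensor product splines

We finally deduce the adaptive rate for splines. For $p=r+s$ with $r\in\mathbb N_0$ and $0<s\le1$, let $\Sigma(p,L)$ consist of the functions on $[0,1]^{k+1}$ which are bounded by $L$ and whose partial derivatives of order $r$ are Hölder continuous with exponent $s$ and constant $L$. Let $V_{J,q}$ be the space of tensor product splines on this cube with coordinate degree $q-1$ and knot spacing $1/J$. Its dimension is $d_{J,q}=(J+q-1)^{k+1}$. We write $\Phi(\beta,V_{J,q})$ for the class of these splines truncated at $\pm\beta$.

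As in DR, one standard fact on covering numbers and one on approximation are needed.

a) A class of $[0,1]$-valued functions of pseudo-dimension at most $d$ has $L^1(\mu)$-covering numbers at most $e(d+1)(2e/\varepsilon)^d$, for every probability measure $\mu$ and $0<\varepsilon\le1$ (Haussler (1995, Corollary 3)). A $d$-dimensional vector space has pseudo-dimension $d$, and truncation does not increase it. Hence, with an absolute constant $c_1$,

$$\log\mathcal C_n(\Phi(\beta,V_{J,q}))\le c_1d_{J,q}\log n\qquad\text{for }n\ge2,\ 1\le\beta\le n.\tag{5.1}$$

b) Every $\alpha_0\in\Sigma(p,L)$ lies within $c_2J^{-p}$ of $V_{J,r+1}$ in the supremum norm, where $c_2=c_2(p,L,k)$ (Schumaker (1981, Theorem 12.8)). Truncation at a level $\beta\ge L$ does not increase this distance.

**Theorem 5.1 (Döhler and Rüschendorf (2002, Theorem 5.3))** *Let $q_n\to\infty$ be positive integers with $q_n/n\to0$. Put $\mathcal P_n=\{1,\dots,n\}\times\{1,\dots,q_n\}$, $\beta_n=\frac15\log\log n$ and*

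$$\mathcal F_{n,(J,q)}=\Phi(\beta_n,V_{J,q}),\qquad\mathrm{pen}_n(J,q)=\frac{(\log n)^{8/5}}n\,(d_{J,q}+2).$$

*For $p\ge1$ and $L>0$ let $\rho_n=\left(\frac{\log n}n\right)^{\frac{2p}{2p+k+1}}$. Then $E|\Lambda(\alpha_n^*)-\Lambda(\alpha_0)|$ and $E\|\alpha_n^*-\alpha_0\|_2^2$ are $O(\rho_n\log n)$, uniformly in $\alpha_0\in\Sigma(p,L)$.*

**Proof:** For large $n$ we have $\beta_n\ge\max(L,1)$. We use Theorem 4.1 with $M=\beta_n$ and $\gamma=\frac12$, so that $\tau=30(\log n)^{1/5}/n$. By (5.1), the condition on the penalty holds for all $(J,q)$ as soon as $(\log n)^{2/5}\ge30c_1$.

Let $J_n=\lceil(n/\log n)^{1/(2p+k+1)}\rceil$. The index $m=(J_n,r+1)$ belongs to $\mathcal P_n$ for large $n$. By the choice of $J_n$ and by b),

$$\mathrm{pen}_n(m)=O\left((\log n)^{3/5}\rho_n\right),\qquad e^{2M}\inf_{\alpha\in\mathcal F_{n,m}}\|\alpha-\alpha_0\|_2^2=O\left((\log n)^{2/5}\rho_n\right).$$

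By (2.6) the second bound also holds for $\inf_{\alpha\in\mathcal F_{n,m}}D(\alpha)$. Finally $\tau\log|\mathcal P_n|=O((\log n)^{6/5}/n)=o(\rho_n)$ and $2+2M=O(\log\log n)$. Insert these estimates into (4.2) and (4.3). □

The results of DR for known smoothness and for net sieves (their Theorems 5.1 and 5.4) combine their Theorems 3.1 and 4.1 with deterministic covering and approximation estimates. These applications carry over unchanged, and we do not repeat them.

## Résumé

The risk bounds for sieved and for complexity regularized hazard estimators follow from the single inequality $Ee^{S(\mathcal F)/\tau}\le\mathcal C_n(\mathcal F)$. Its proof uses the normalization of the censored likelihood, Jensen's inequality and an average over exchanges of pairs. It holds for every sample size, and it replaces the constant $\kappa_0B_0^2Me^{2M}$ by $15e^M$.
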